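# Lower bounds for sparse modifications of the interval Krawczyk method

Claude

*Autonomous unpublished manuscript*

## Introduction

Many nonlinear systems whose solutions must be verified come from discretized differential equations, and their Jacobians are sparse. The Krawczyk method gains little from this. It multiplies by the inverse of the midpoint Jacobian, which in general has $n^2$ nonzero entries.

Ibraev [5, Sections 3.7–3.9] replaces this multiplication by interval substitutions with sparse LU factors. He reports large savings, but his convergence conditions are more restrictive than those of the original method. One may hope to remove this loss by another ordering, factorization or preconditioner. We show that in the worst case this is impossible. We consider all modifications whose linear part is a sequence of interval additions and multiplications by real constants, called a *code list*.

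Let the midpoint Jacobian $B$ be block tridiagonal of order $n$, with blocks of order $w$. Let $\Delta$ be the radius of the interval Jacobian. There are two situations.

**The code list is computed from $B$ alone, as in [5].** Let $B$ be symmetric positive definite and $\Delta$ diagonal. We measure $\Delta$ by $\theta=\rho(B^{-1}\Delta)$.

- With the full inverse, convergence is guaranteed up to $\theta$ of order $1/(\sqrt w\log n)$.
- A code list of length $O(nw\log n)$ guarantees it up to order $1/(w\log n)$.
- If $w\ge4$ is a power of two and $n\ge w^{12}$ is a multiple of $w$, there is a matrix $B$ for which no list of length at most $n^2/w^{24}$ guarantees it beyond $320\ln n/w$.

In this range the best guarantee of a short list is thus determined up to a factor $O(\log^2n)$.

**The code lists may depend on the whole problem and change in every step.** For every $\varepsilon\in(0,1)$ there are $c>0$ and, for infinitely many $n$, a system with $w\le n^\varepsilon$ and a starting box with the following properties.

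- The Krawczyk method multiplies the largest radius of the box by at most $n^{-c}$ in each step.
- No modification converges if its different code lists have total length at most $n^{2-\varepsilon}$.

Similar examples exist for five-point matrices with variable coefficients, and for boxes without a zero. Conversely, a list of length $O(nw\log n)$ adapted to $\Delta$ loses at most a factor $3\sqrt w$ in the convergence condition. In this second situation the worst loss is therefore a power of $w$. We do not determine its exponent.

Section 1 defines the methods and describes existing approaches. Section 2 contains the test problem and the lemmas for the lower bounds. Sections 3 and 4 treat the two situations, and Section 5 compares the results.

## 1 Background

### 1.1 Terms and Notations

Interval quantities are written in brackets, with midpoint $m(\cdot)$ and radius $r(\cdot)$. All arithmetic is exact. The function $f$ is continuously differentiable, and $F'$ is an inclusion monotone inclusion function for $f'$. For systems built from the sine, $F'$ is the natural interval extension, which gives the exact range of each entry.

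We write $\rho$ for the spectral radius and $e_j$ for the unit vectors. For an index set $S$, the vector $a_S$ agrees with $a$ on $S$ and vanishes on the complement $S^c$. Positive definite matrices are symmetric. We put $h=\lceil\log_2n\rceil+1$.

A matrix has *block width* $w$ if it is block tridiagonal with diagonal blocks of order at most $w$. This includes all matrices of half-bandwidth $w$.

**Lemma 1.** *Let $B$ be nonsingular of block width $w$. Then $B^{-1}$ can be partitioned into submatrices of rank at most $w$. These fall into at most $h$ classes, and two submatrices of one class have no common row or column.*

*Proof.* For a cut between two consecutive blocks, the off-diagonal parts of $B^{-1}$ have the same ranks as those of $B$, by the nullity theorem [3]. These ranks are at most $w$. Halve the sequence of blocks recursively. The off-diagonal pieces of each level form one class, and the diagonal blocks form the last class. □

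### 1.2 Krawczyk Methods Given by Code Lists

**Definition 1.** *A code list $P$ with inputs $x,y\in\mathbb R^n$ is a sequence of assignments $u=\alpha u'+\beta u''$. Here $\alpha,\beta$ are real constants, and $u',u''$ are inputs or earlier results. Its $n$ outputs are chosen among the inputs and results. Its length is the number of assignments. It is admissible for $B$ if $P(x,Bx)=x$ for all $x$.*

An admissible list computes $(I-CB)x+Cy$ for some preconditioner $C$. Its interval evaluation has radius
$$E\,r([x])+W\,r([y]),\qquad E\ge|I-CB|,\quad W\ge|C|,$$
where $E$ and $W$ result from replacing all constants by their absolute values.

One step of a *method* is
$$[y]=B\check x-f(\check x)+(B-F'([z]))([x]^t-\check x),\qquad [x]^{t+1}=[x]^t\cap P([x]^t,[y]).\tag{1.1}$$
Here $[z]$ is the current or an earlier iterate, and $\check x\in[z]$. The matrix $B$ is the midpoint of $F'$ over the current or an earlier iterate, and $P$ is admissible for $B$. A zero $x^*\in[x]^t$ satisfies $Bx^*\in[y]$ by the mean value theorem, so it is never lost.

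All these choices may change from step to step. The *size* of a run is the total length of the different lists used in it. A list used repeatedly is counted once. Neither the construction of the lists nor the evaluation of $[y]$ is counted.

Multiplication by $B^{-1}$, a list of length at most $n^2$, gives the Krawczyk method. Substitution with LU factors gives the modified methods of [5]. Lists that change one component at a time give Algorithm 2.7 of [5]. Approximate and incomplete factorizations are covered through $C$.

The *simplified method* of $P$ keeps $P$ and $B=m(F'([x]^0))$ fixed, and takes $[z]=[x]^t$ and $\check x=m([x]^t)$. Its convergence criterion is of the usual kind (compare [5, 10]).

**Lemma 2.** *Let $\Delta=r(F'([x]^0))$.*

*a) If $\rho(E+W\Delta)<1$, the simplified method converges to a zero of $f$ or ends with an empty intersection.*

*b) Let $\Delta$ be diagonal, $f(x)=Bx+\Delta\sin x$ with the sine taken componentwise, and $[x]^0=[-R,R]^n$ with $R\ge\pi$. If $\rho(E+W\Delta)\ge1$, the radii do not tend to zero.*

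*Proof.* Write $r^t=r([x]^t)$.

a) We have $r^{t+1}\le(E+W\Delta)r^t$. Unless an intersection is empty, the boxes shrink to a point $x^*$, and (1.1) gives $Cf(x^*)=0$. The matrix $C$ is nonsingular because $\rho(I-CB)\le\rho(E)<1$.

b) The boxes stay centered at $0$, and $r^{t+1}=\min\{r^t,(E+W\Delta)r^t\}$. So all $r^t$ stay above a fixed positive multiple of a Perron vector. □

### 1.3 Existing Approaches

**The approach of Rump (1994) and Ibraev (2001).** Interval substitution with point factors is discussed in [15] and analyzed for nonlinear systems in [5]. It causes no overestimation for M-matrices. In general it can overestimate exponentially, which is an instance of the wrapping effect [8, 11].

**The approaches of Gambill and Skeel (1988) and of Lohner.** Odd-even reduction [4] and changes of coordinates [8] reduce the wrapping effect in recurrences. Revol [14] compares several such techniques. These works analyze particular schemes. We know of no published lower bound that covers all code lists.

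**Norm and ellipsoid methods.** Ellipsoid arithmetic [11] and bounds for the smallest singular value [15, 16] avoid interval substitution. They are not of the form (1.1), and our lower bounds do not apply to them.

**The approach of Nechiporuk, Mehlhorn and Pippenger.** A dense Boolean matrix without large all-one submatrices needs large circuits if cancellation is forbidden [7, 9, 13]. The reason is that a sum of many inputs can serve only few outputs. Lemma 5 builds on this idea. In our setting the constants are arbitrary, cancellation by a polynomial factor is allowed, and outputs are fed back through intersections.

## 2 Preliminaries

### 2.1 The Test Problem

Let $b\ge4$ be a power of two and $k\ge1$. We put
$$w=b^k,\qquad n=Nw\ge w^{12},\qquad s=w^4,\qquad\gamma=w^{-7}.$$

Let $T$ be the tridiagonal matrix of the quadratic form $u_1^2/N+\sum_{l<N}(u_{l+1}-u_l)^2$. Up to scaling it discretizes $-u''$ with $u'(0)=u(0)$ and $u'(1)=0$. Its inverse has the entries
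$$G_{ll'}=N-1+\min\{l,l'\}\in[N,2N).$$

We take $w$ copies of this problem and rotate the coordinates at every mesh point. Let $H$ be a Hadamard matrix of order $b$. Let $D_{l,\kappa}$ be diagonal matrices with independent uniform random signs. Put
$$Q_l=w^{-1/2}(HD_{l,1})\otimes\dots\otimes(HD_{l,k}),\qquad Q=\operatorname{diag}(Q_1,\dots,Q_N),$$
$$A=Q(T\otimes I_w)Q^T,\qquad Y=A^{-1}.$$
Then $A$ is positive definite of block width $w$, with condition number at most $8N^2$. We denote the rows of $Y$ by $Y_i$.

If the index $i$ lies in block $l$, the corresponding row of $Q_l$ is $w^{-1/2}\xi_i^1\otimes\dots\otimes\xi_i^k$. The vector $\xi_i=(\xi_i^1,\dots,\xi_i^k)$ is uniform on $\{\pm1\}^{bk}$, and different blocks are independent. For $j$ in block $l'$ we have
$$Y_{ij}=\frac{G_{ll'}\,g_{ij}}{\sqrt w},\qquad g_{ij}=\prod_{\kappa=1}^k\frac{\langle\xi_i^\kappa,\xi_j^\kappa\rangle}{\sqrt b}.$$
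By orthogonality, the sum of $g_{ij}^2$ over the indices $j$ of one block equals $w$. Hence
$$|g_{ij}|\le\sqrt w,\qquad Y_{ii}<2N,\qquad\rho(Y)<2N^2,\qquad\|Y\|_\infty<2N^2\sqrt w.\tag{2.1}$$

We call $v\in\mathbb R^n$ *flat* if $\|v\|_1\le1$ and $\|v\|_\infty\le1/s$.

**Lemma 3.** *Let $\Phi:\{\pm1\}^{bk}\to\mathbb R^d$ satisfy $d\le w^2/2$ and $\|\Phi(\xi)\|_2\le\sqrt w$. Let $\Lambda\ge1$, and assume $\Pr(|\langle c,\Phi(\xi)\rangle|>\Lambda)\le n^{-2}$ for every unit vector $c$ and uniform $\xi$. Then with probability at least $3/4$,*
$$\Big|\sum_{i,j}u_iv_j\langle\Phi(\xi_i),\Phi(\xi_j)\rangle\Big|\le16\Lambda^2\quad\text{for all flat }u,v.$$

*Proof.* Take a $\frac12$-net of the unit sphere with at most $5^d$ points. For a net point $c$, call a block exceptional if it contains an index $j$ with $|\langle c,\Phi(\xi_j)\rangle|>\Lambda$. The probability of at least $w^2$ exceptional blocks is at most $(Nw/n^2)^{w^2}=n^{-w^2}$. Since $5^dn^{-w^2}<1/4$, with probability at least $3/4$ this happens for no net point.

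In that case every flat $v$ and every net point $c$ satisfy
$$\Big\langle c,\sum_jv_j\Phi(\xi_j)\Big\rangle\le\Lambda+w^3\sqrt w/s\le2\Lambda.$$
Thus $\|\sum_jv_j\Phi(\xi_j)\|_2\le4\Lambda$, and the Cauchy–Schwarz inequality gives the claim. □

**Lemma 4.** *a) If $k=1$, the signs can be chosen so that*

- *$|\sum u_iv_jg_{ij}|\le80\ln n/\sqrt w$ for all flat $u,v$;*
- *for all $i,j$ there is an index $i'$ with $|Y_{ii'}|,|Y_{ji'}|\ge N/w$.*

*b) If $\ln n\le k\sqrt b/50$, the signs can be chosen so that*

- *$|\sum u_iv_jg_{ij}^2|\le16(9/8)^k$ for all flat $u,v$;*
- *$\sum_j|g_{ij}|^3\ge\frac n3(5/4)^k$ for all $i$.*

*Proof.* We show that each property holds with probability at least $3/4$.

a) The first property is Lemma 3 with $\Phi(\xi)=\xi$ and $\Lambda^2=5\ln n$. Its hypothesis follows from Hoeffding's bound $2e^{-\Lambda^2/2}\le n^{-2}$.

A uniform sign vector is orthogonal to a given one with probability at most $3/8$. So for fixed $i,j$, the first index $i'$ of any other block has $\langle\xi_{i'},\xi_i\rangle\ne0$ and $\langle\xi_{i'},\xi_j\rangle\ne0$ with probability at least $1/4$. These inner products are integers, so such an $i'$ has the required property. The total failure probability is at most $n^2(3/4)^{N-2}<1/4$.

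b) Write $\chi_\sigma(\xi)$ for the product of the coordinates of $\xi$ in the set $\sigma$. Let
$$\Phi(\xi)=\big((2/b)^{|\sigma|/4}\chi_\sigma(\xi)\big)_\sigma,$$
where $\sigma$ contains zero or two coordinates from each of the $k$ groups. Expanding the squares gives $\langle\Phi(\xi_i),\Phi(\xi_j)\rangle=g_{ij}^2$. Moreover $\|\Phi(\xi)\|_2^2=w$ and $d=(1+\binom b2)^k\le w^2/2$.

The Bonami–Beckner inequality [12, Chapter 9] states that for $\eta\ge2$
$$\Big\|\sum_\sigma(\eta-1)^{-|\sigma|/2}c_\sigma\chi_\sigma\Big\|_{L^\eta}\le\|c\|_2.$$
Take $\eta=1+\sqrt{b/2}$ and $\Lambda=(9/8)^{k/2}$. For a unit vector $c$, Markov's inequality gives
$$\Pr(|\langle c,\Phi(\xi)\rangle|>\Lambda)\le\Lambda^{-\eta}\le e^{-k\sqrt b/25}\le n^{-2}.$$
So Lemma 3 yields the first property.

Let $\zeta$ be a sum of $b$ independent signs divided by $\sqrt b$. Then $\mathbb E\zeta^2=1$ and $\mathbb E|\zeta|=\sqrt b\binom b{b/2}2^{-b}\le\sqrt{2/\pi}$. By Cauchy–Schwarz, $\mathbb E|\zeta|^3\ge\sqrt{\pi/2}>5/4$.

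Condition on the block of $i$. The sums of $|g_{ij}|^3$ over the other $N-1$ blocks are independent. They lie in $[0,w^{3/2}]$ and have mean at least $w(5/4)^k$. By Chernoff's bound, their total is below half its mean with probability at most $\exp(-(N-1)/(8\sqrt w))<1/(4n)$. Since $(N-1)/2\ge N/3$, the second property follows. □

### 2.2 Lower Bounds for Radii

**Definition 2.** *Seminorms $\nu_1,\dots,\nu_n$ on $\mathbb R^n$ are selective if $\nu_i\le w\|\cdot\|_1$ and every flat $v$ has $\nu_i(v)>1$ for fewer than $s$ indices $i$.*

In the two cases of Lemma 4, respectively, the following families are selective:
$$\nu_i(a)=\frac{\sqrt w}{80\ln n}\Big|\sum_jg_{ij}a_j\Big|,\tag{2.2}$$
$$\nu_i(a)=\frac1{16}\Big(\frac89\Big)^k\sum_jg_{ij}^2|a_j|.\tag{2.3}$$
Indeed, suppose that $s$ indices have $\nu_i(v)>1$. A vector $u$ with entries $\pm1/s$ at these indices then contradicts Lemma 4, applied to $v$ in case (2.2) and to $|v|$ in case (2.3).

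A *rule* is an identity $a=\alpha a'+\beta a''$ between vectors of $\mathbb R^n$. A function $p:\mathbb R^n\to[0,\infty)$ *respects* it if
$$p(a)\le|\alpha|p(a')+|\beta|p(a'').$$
A function respecting all rules with $p(e_j)=1$ is at most the $1$-norm. The next lemma shows that one respecting only a few rules can be much larger.

**Lemma 5.** *Let there be given selective seminorms, vectors $c_1,\dots,c_n$, and at most $Z=n^2/w^{24}$ rules. For all but at most $\gamma n$ indices $i$ there is a set $U$ with $|U|\le\gamma n$ and the following properties.*

*a) Some $p$ respects the rules, has $p(e_j)=1$ for $j\notin U$ and $p(e_j)=1+w$ for $j\in U$, and satisfies $p(c_i)\ge\nu_i(c_i)$.*

*b) If $\nu_i$ is a weighted $1$-norm with nonnegative weights, some $p\le w\|\cdot\|_1$ respects the rules, has $p(e_j)=1$ for all $j$, and satisfies $p(c_i)\ge\nu_i((c_i)_{U^c})$.*

*Proof.* For a vector $a$, let $K(a)=\{j:|a_j|>\|a\|_1/s\}$ and $a^\circ=a_{K(a)^c}$. Then $|K(a)|\le s$. We call $a$ *aligned with* $i$ if $\nu_i(a^\circ)>\|a\|_1$.

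The vectors $0$ and $e_j$ are aligned with no index. For $a\ne0$ the vector $a^\circ/\|a\|_1$ is flat, so $a$ is aligned with fewer than $s$ indices. Hence, for all but at most $\gamma n$ indices $i$, at most $Zs/(\gamma n)$ rules have a left side aligned with $i$.

Fix such an $i$. Let $\mathcal A$ consist of $c_i$ and the vectors on the right sides of these rules. Put $U=\bigcup_{a\in\mathcal A}K(a)$. Then
$$|U|\le s+\frac{2Zs^2}{\gamma n}\le\frac n{w^8}+\frac{2n}{w^9}\le\gamma n.$$

Define two seminorms $\mu,\nu$ by
$$\text{a)}\quad\mu(a)=\|a\|_1+w\|a_U\|_1,\quad\nu(a)=\nu_i(a);$$
$$\text{b)}\quad\mu(a)=\|a\|_1,\quad\nu(a)=\nu_i(a_{U^c}).$$
Suppose that $a\in\mathcal A$ is not aligned with $i$. Since $K(a)\subseteq U$, we have $\nu(a)\le\nu_i(a^\circ)+w\|a_U\|_1$ in case a), and $\nu(a)\le\nu_i(a^\circ)$ in case b). In both cases $\nu(a)\le\mu(a)$.

Now put
$$p(a)=\begin{cases}\max\{\mu(a),\nu(a)\}&\text{if $a$ is aligned with }i,\\ \mu(a)&\text{otherwise.}\end{cases}$$
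Then $p\ge\mu$ everywhere and $p\ge\nu$ on $\mathcal A$. In particular $p(c_i)\ge\nu(c_i)$.

For every rule, the triangle inequality gives $\mu(a)\le|\alpha|p(a')+|\beta|p(a'')$. If its left side is aligned with $i$, then $a',a''\in\mathcal A$, and the same bound holds for $\nu(a)$. So $p$ respects the rules. The other properties follow from $p(e_j)=\mu(e_j)$ and $p\le\max\{\mu,\nu\}$. □

Let $P$ be admissible for $A$. If we substitute $x=Yy$, every variable $u$ of $P$ becomes a linear form $a_u^Ty$. The input $y_j$ has the vector $e_j$. The input $x_i$ and the $i$-th output both have the vector $Y_i$. Each assignment gives a rule.

**Lemma 6.** *Let $p$ respect the rules of $P$. If the interval of every input $u$ contains $[-p(a_u),p(a_u)]$, then so does the interval of every variable $u$.*

*Proof.* By induction, $\alpha[u']+\beta[u'']$ contains the symmetric interval of radius $|\alpha|p(a_{u'})+|\beta|p(a_{u''})\ge p(a_u)$. □

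## 3 The Methods Based on the Midpoint Matrix

In this section $B$ is positive definite and $\Delta\ge0$ is diagonal. Diagonal radii arise in semilinear boundary value problems such as those of [5]. The interval matrix $B+[-\Delta,\Delta]$ is then regular exactly when $\rho(B^{-1}\Delta)<1$.

**Definition 3.** *The tolerance $\tau(P)$ of a list admissible for $B$ is the supremum of all $\theta\ge0$ such that $\rho(E+W\Delta)<1$ for every diagonal $\Delta\ge0$ with $\rho(B^{-1}\Delta)\le\theta$. It is $0$ if there is no such $\theta$.*

By Lemma 2, the tolerance is the fraction of the regularity radius up to which the simplified method is guaranteed to work. The list in part b) below is the factored inverse obtained by nested dissection, which is used as a floating point solver in [17].

**Theorem 1.** *Let there be given a positive definite matrix $B$ of block width $w$. Then*

*a) multiplication by $B^{-1}$ has tolerance at least $1/(h\sqrt w)$;*

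*b) some admissible list of length at most $2nwh$ has tolerance at least $1/(hw)$.*

*Proof.* Let $X=\Delta^{1/2}B^{-1}\Delta^{1/2}$ and $\theta=\|X\|_2=\rho(B^{-1}\Delta)$.

a) Partition $X$ as in Lemma 1. Each piece has rank at most $w$ and spectral norm at most $\theta$. Its absolute value therefore has Frobenius norm at most $\sqrt w\,\theta$. Summing over the classes gives $\rho(|B^{-1}|\Delta)=\|\,|X|\,\|_2\le h\sqrt w\,\theta$.

b) Deleting the middle block of $B$ leaves two uncoupled matrices $B_1,B_2$. By the block inversion formula, $B^{-1}-\operatorname{diag}(B_1^{-1},0,B_2^{-1})$ is positive semidefinite of rank at most $w$. Recursion gives $B^{-1}=\sum_zzz^T$, where the vectors $z$ fall into at most $wh$ classes with disjoint supports inside each class.

The list $y\mapsto\sum_zz(z^Ty)$ has length at most $2nwh$, with $E=0$ and $W=\sum_z|z||z|^T$. Since $B^{-1}-zz^T$ is positive semidefinite, $z^T\Delta z\le\theta$. Each class thus contributes a matrix of spectral norm at most $\theta$ to $\Delta^{1/2}W\Delta^{1/2}$. Hence $\rho(W\Delta)\le wh\theta$. □

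**Theorem 2.** *Let $w\ge4$ be a power of two and $n\ge w^{12}$ a multiple of $w$. Then there is a positive definite matrix $A$ of order $n$ and block width $w$ such that every list admissible for $A$ of length at most $n^2/w^{24}$ satisfies*
$$\tau(P)\le\frac{320\ln n}{w}.$$

*Proof.* Take $A$ from Lemma 4a. Put $\theta=320\ln n/w$ and suppose that $\tau(P)>\theta$.

The choice $\Delta=0$ shows $\rho(E)<1$. Let $V=(I-E)^{-1}W$. From $Y=(I-CA)Y+C$ we get $|Y|\le E|Y|+W$, and hence $|Y|\le V$. If $r>0$ and $(E+W\Delta)r<r$, then $V\Delta r<r$. Therefore
$$\rho(V\Delta)<1\quad\text{for all diagonal }\Delta\ge0\text{ with }\rho(Y\Delta)\le\theta.\tag{3.1}$$
Since $V\ge|Y|$, this implies $\theta<1$.

First we bound the entries of $V$. Given $i,j$, take $i'$ from Lemma 4a and put
$$\Delta=\frac\theta{6N}\big(e_ie_i^T+e_je_j^T+e_{i'}e_{i'}^T\big).$$
By (2.1), $\rho(Y\Delta)\le\operatorname{tr}(Y\Delta)\le\theta$. So (3.1) gives
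$$1>((V\Delta)^3)_{ii}\ge V_{ij}V_{ji'}V_{i'i}\Big(\frac\theta{6N}\Big)^3\ge V_{ij}\,\frac{\theta^3}{216w^2N}.$$
As $\theta w\ge6$, it follows that $V_{ij}\le w^5N$.

Next we apply Lemma 5a to the rules of $P$, the seminorms (2.2) and $c_i=Y_i$. Let $S$ be the set of indices for which its conclusion holds. For $i\in S$ take the corresponding $U$ and $p$, and put $z_j=p(Y_j)$ and $v_j=p(e_j)$. Lemma 6 gives $z\le Ez+Wv$, and hence $z\le Vv$. Thus
$$\nu_i(Y_i)\le(Vv)_i\le\sum_{j\in S}V_{ij}+(1+w)\gamma n\,w^5N\le\sum_{j\in S}V_{ij}+2N^2.$$
On the other hand, $\sum_jg_{ij}^2=n$ gives
$$\nu_i(Y_i)\ge\frac{nN}{80\ln n}=\frac{4N^2}\theta.$$
Since $\theta<1$, the principal submatrix of $V$ on $S$ has all row sums at least $2N^2/\theta$. So $\rho(V)\ge2N^2/\theta$. This contradicts (3.1) for $\Delta=\frac\theta{2N^2}I$, which is allowed by (2.1). □

## 4 The Adaptive Methods

The proof of Theorem 2 tests one list against many radius matrices. We now allow the lists to be designed for the given problem.

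### 4.1 A Method with Bounded Loss

The construction uses the argument behind the Kadec–Snobar bound for projection constants, together with sparsification. A similar combination appears in [1].

**Theorem 3.** *Let there be given a nonsingular matrix $B$ of block width $w$ and any matrix $\Delta\ge0$. We assume $3\sqrt w\,\rho(|B^{-1}|\Delta)<1$. Then some admissible list of length at most $8nwh$ has $E=0$ and $\rho(W\Delta)<1$.*

*Proof.* Choose $v>0$ with $3\sqrt w\,\Delta|B^{-1}|v<v$. It suffices to achieve $Wv\le3\sqrt w\,|B^{-1}|v$, since then $\Delta Wv<v$.

Consider one piece from Lemma 1. Its row space has dimension $d\le w$, and we give it the norm $\|a\|=\sum_j|a_j|v_j$. By John's theorem [6], there is an inner product with $\langle a,a\rangle\le\|a\|^2$ for which the identity is a positive combination of maps $z\otimes z$ with $\langle z,z\rangle=\|z\|=1$. By [2, Theorem 3.1], one can keep at most $4d$ of these vectors, with new weights $c_z>0$, so that $M=\sum c_z\,z\otimes z$ has its eigenvalues in $[1,9]$.

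Every row $a$ of the piece equals $\sum c_z\langle M^{-1}a,z\rangle z$, and
$$\sum c_z|\langle M^{-1}a,z\rangle|\le(\operatorname{tr}M)^{1/2}\langle M^{-1}a,a\rangle^{1/2}\le3\sqrt w\,\|a\|.$$
The list first computes the forms $z^Ty$, which have radius $1$ when $r([y])=v$. It then adds the above combinations to the outputs. Summing over the pieces gives the bound on $Wv$. Each class of pieces needs at most $8nw$ assignments. □

### 4.2 Failure of Convergence

**Theorem 4.** *Let $b\ge4$ be a power of two, $k\ge60$ and $w=b^k$. Let $n$ be a multiple of $w$ with $w^{12}\le n\le\exp(k\sqrt b/50)$, and put $q=256\cdot0.9^k<1/2$. Then there are a positive definite matrix $A$ of block width $w$ and a number $\delta>0$ such that*
$$f(x)=Ax+\delta\sin x$$
*is the gradient of a strictly convex function, and the following holds for $[x]^0=[-R,R]^n$ with $R\ge\pi w^2$.*

*a) The Krawczyk method with $\check x=m([x]^t)$ converges to the zero $0$, and $\|r([x]^{t+1})\|_\infty\le q\,\|r([x]^t)\|_\infty$.*

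*b) In every run of (1.1) of size at most $n^2/w^{24}$, all iterates contain $[-\pi,\pi]^n$.*

*Proof.* Take $A$ from Lemma 4b, the seminorms (2.3), and $\delta=64\cdot0.9^k/(N^2\sqrt w)$. If $|J^c|\le2\gamma n$, then
$$\sum_{j\in J}|g_{ij}|^3\ge\tfrac n3(5/4)^k-2\gamma nw^{3/2}>\tfrac n4(5/4)^k.$$
Together with $|Y_{ij}|\ge N|g_{ij}|/\sqrt w$ and (2.1), this gives
$$\delta\|Y\|_\infty<q/2,\qquad\delta\,\nu_i((Y_i)_J)>1\quad\text{for all $i$ and all $J$ with }|J^c|\le2\gamma n.\tag{4.1}$$
In particular $A-\delta I$ is positive definite, which gives the strict convexity.

a) The midpoint matrix $B$ differs from $A$ by a diagonal matrix with entries of modulus at most $\delta$. Also $r([y])\le\delta\,r([x]^t)$. The contraction factor is therefore at most $\delta\|B^{-1}\|_\infty\le(q/2)/(1-q/2)\le q$.

b) Collect the rules of those lists of the run that are admissible for $A$. We construct a box that all iterates contain.

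For an index set $S$, call $p$ *$S$-feasible* if it respects these rules and satisfies
$$p\le w\|\cdot\|_1,\qquad p(e_j)\le1\ \text{ for }j\in S,\qquad p(e_j)=0\ \text{ for }j\notin S.$$
Finite maxima of such functions are again $S$-feasible. Let $\Gamma(S)$ be the set of all $i$ with $\delta p(Y_i)\ge1$ for some $S$-feasible $p$. The map $\Gamma$ is monotone with respect to inclusion.

Suppose that $|S^c|\le\gamma n$. Restrict all vectors in the rules to $S$, and apply Lemma 5b with $c_i=(Y_i)_S$. For all but at most $\gamma n$ indices $i$ we obtain an $S$-feasible function $a\mapsto p(a_S)$. By (4.1), its value at $Y_i$ is at least $\nu_i((Y_i)_{S\setminus U})>1/\delta$. Hence $|\Gamma(S)^c|\le\gamma n$.

Iterating $\Gamma$ from the full index set therefore gives a decreasing sequence, which ends in a set $S=\Gamma(S)$ with $|S^c|\le\gamma n$. For each $i\in S$ choose a function witnessing $i\in\Gamma(S)$. Let $p_0$ be the maximum of these functions and of $a\mapsto\|a_S\|_1$. For all $j$ we have
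$$\delta p_0(Y_j)\ge p_0(e_j),\qquad\delta w\,p_0(Y_j)\ge\delta\,\nu_j((Y_j)_S)>1.$$
So $p=\pi\delta w\,p_0$ respects the rules and satisfies
$$p(e_j)\le\delta p(Y_j),\qquad\pi\le p(Y_j)\le\pi\delta w^2\|Y_j\|_1\le R.\tag{4.2}$$

We claim that $[x]^t_j\supseteq[-p(Y_j),p(Y_j)]$ for all $t$ and $j$. This holds for $t=0$. Suppose that it holds up to step $t$. Then $F'=A+[-\delta,\delta]I$ on all iterates so far. Hence $B=A$, the next list is admissible for $A$, and
$$[y]_j=-\delta\sin\check x_j+[-\delta,\delta]\cdot([x]_j^t-\check x_j).$$
Since $|[x]_j^t-\check x_j|\ge p(Y_j)+|\check x_j|$ and $|\sin\check x_j|\le|\check x_j|$, we get
$$[y]_j\supseteq[-\delta p(Y_j),\delta p(Y_j)]\supseteq[-p(e_j),p(e_j)].$$
Lemma 6 now gives the claim for $t+1$. Part b) follows from (4.2). □

**Corollary 1.** *Each of the following occurs in Theorem 4 for infinitely many $n$.*

*a) The factor $q$ is below any prescribed positive constant, $w=(\log n)^{O(1)}$, and every convergent run has size at least $n^2/(\log n)^{O(1)}$.*

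*b) For prescribed $\varepsilon\in(0,1)$ and some $c=c(\varepsilon)>0$, we have $q\le n^{-c}$ and $w\le n^\varepsilon$, and every convergent run has size greater than $n^{2-\varepsilon}$.*

*Proof.* a) Fix a large $k$, let $b\to\infty$, and take $n=2^{\lfloor k\sqrt b/50\rfloor}$.

b) Put $d=\lceil24/\varepsilon\rceil$ and fix $b$ with $b^d\le\exp(\sqrt b/50)$. Take $n=w^d$ and let $k\to\infty$. □

### 4.3 Failure of Divergence

Ibraev also studies *divergence*, that is, the appearance of an empty intersection when the box contains no zero. The same lower bound holds there.

**Corollary 2.** *Add to the system of Theorem 4 an unknown $x_0$ and the equation $x_0-\sin x_1=0$. Start from $[\frac12,1]\times[-R,R]^n$. Then the Krawczyk method with midpoints ends with an empty intersection, but no run of size at most $n^2/w^{24}$ does.*

*Proof.* The midpoint matrices are block triangular. So in the Krawczyk method the components $1,\dots,n$ tend to $0$ as before. Then $[y]$ and the operator tend to $0$, and component $0$ of the operator eventually misses $[\frac12,1]$.

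For the second statement we repeat the induction in Theorem 4b with $B=\operatorname{diag}(1,A)$. Substituting $x_0=y_0=1$ and $x=Yy$ turns each variable into $c_u+a_u^Ty$, where the constants $c_u$ satisfy the assignments. Lemma 6 therefore holds for the intervals $c_u+[-p(a_u),p(a_u)]$. The only new condition on $[y]$ is
$$1\in[y]_0=\sin\check x_1+[-1,1]\cdot([x]_1^t-\check x_1).$$
It follows from $[x]^t_1\supseteq[-\pi,\pi]$. So all iterates contain $\{1\}\times[-\pi,\pi]^n$. □

### 4.4 Five-Point Matrices

The second example of [5] has the sparsity pattern of a square grid. The lower bound persists on this pattern when the coefficients may vary.

**Theorem 5.** *Let $n,w,q,\delta$ be as in Theorem 4. There are a positive definite five-point matrix $\tilde A$ on a square grid with $O(nw)$ points, and a diagonal matrix $\Delta$ with entries in $\{0,\delta\}$, such that the following holds for $\tilde Ax+\Delta\sin x$ on every sufficiently large cube centered at $0$.*

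*a) $\rho(|\tilde A^{-1}|\Delta)<q$, so the simplified method with the full inverse converges.*

*b) No run of size at most $n^2/w^{24}$ converges.*

*Proof.* Call a graph *suitable* if $Y$ is a limit of principal submatrices of inverses of positive definite matrices whose off-diagonal nonzeros lie on its edges. The graph of $A$ is suitable. Two operations preserve this property.

*Passing to a graph that has the given one as a minor.* Adding edges or isolated vertices is harmless. To split a vertex $u$ into adjacent vertices $u,u'$, replace $x_u$ by $x_{u'}$ in those terms of the quadratic form whose edges move to $u'$, and add $\lambda(x_{u'}-x_u)^2$. With $x_{u'}-x_u$ as the new variable, the old matrix is bordered by a fixed vector and the diagonal entry $\lambda$. The result is positive definite for large $\lambda$, and its Schur complement tends to the old matrix.

*Replacing the two diagonals of a complete graph on $1,2,3,4$ by a new vertex $z$ joined to all four.* If the form contains $2\alpha x_1x_3+2\beta x_2x_4$, add
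$$(x_z-x_1+\alpha x_3-x_2+\beta x_4)^2.$$
Both terms cancel, and minimizing over $x_z$ returns the old form.

Now consider a square array of cells. Each cell is a complete graph on a west, north, east and south vertex, and facing vertices of neighboring cells are joined. The second operation turns each cell into a wheel, which is a $3\times3$ grid with its corners contracted. So if the array is suitable, then so is a grid with three times its side.

We embed the graph of $A$ by a crossbar layout. Take a self-avoiding lattice path with $N$ alternately horizontal and vertical segments in a square of side $O(\sqrt N)$, for instance rows of square waves joined at their ends. Replace each lattice point by $w\times w$ cells. Segment $l$ then carries $w$ parallel paths, one for each index of block $l$. Horizontal paths use the west and east vertices, and vertical paths use the other two.

These $n$ paths are disjoint. At the corner between segments $l$ and $l+1$, every path of one is adjacent to every path of the other. The diagonal blocks of $A$ are multiples of $I$, so the graph of $A$ is a minor of the array. Hence a grid with $O(Nw^2)=O(nw)$ points is suitable.

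The inequalities (4.1) are strict. We can therefore choose $\tilde A$ so that they hold for a principal submatrix $Y'$ of $\tilde A^{-1}$ in place of $Y$. Let $\Delta$ be $\delta$ on the indices of $Y'$ and $0$ elsewhere. Then $\rho(|\tilde A^{-1}|\Delta)=\delta\rho(|Y'|)<q$, which proves a).

For b) we repeat the proof of Theorem 4b with $Y'$, taking the forms $a_u$ for vectors $y$ supported on the indices of $Y'$. The remaining inputs $y_j$ have the form $0$ and the interval $[0,0]$. The remaining inputs $x_j$ satisfy the induction hypothesis at $t=0$ once $R\ge\pi\delta w^2\|\tilde A^{-1}\|_\infty$. □

## 5 Comparison

The table collects the results for block width $w$. Its middle column concerns positive definite matrices with diagonal radii. Its last row holds for the parameters of Theorems 2 and 4.

| Code list | Computed from $B$ alone | Adapted to the problem |
|---|---|---|
| Full inverse, length $n^2$ | $\tau\ge1/(h\sqrt w)$ | works if $\rho(\lvert B^{-1}\rvert\Delta)<1$ |
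| Best list of length $O(nw\log n)$ | $\tau\ge1/(hw)$ | works if $\rho(\lvert B^{-1}\rvert\Delta)<1/(3\sqrt w)$ |
| All lists of length at most $n^2/w^{24}$, worst case | $\tau\le320\ln n/w$ | fail although $\rho(\lvert B^{-1}\rvert\Delta)<256\cdot0.9^k$ |

Thus the loss of applicability observed in [5] is not caused by the LU factorization alone. In the worst case, a method of the form (1.1) that works whenever the Krawczyk method works needs size $n^{2-o(1)}$.

The lower bounds are asymptotic, the signs in the test problem are chosen at random, and the constants have not been optimized. They do not cover subdivision of the box or division by intervals. The five-point matrices have no sign restrictions on their off-diagonal entries, and we do not bound their condition numbers. The upper bounds count the application of a list and not its construction. For adaptive methods it remains open whether the exponent $1/2$ in Theorem 3 is best possible.

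## Literature

[1] Barvinok, A., Thrifty approximations of convex bodies by polytopes, Int. Math. Res. Not., 4341–4356, 2014.

[2] Batson, J., Spielman, D. A., Srivastava, N., Twice-Ramanujan sparsifiers, SIAM J. Comput. 41, 1704–1721, 2012.

[3] Fiedler, M., Markham, T. L., Completing a matrix when certain entries of its inverse are specified, Linear Algebra Appl. 74, 225–237, 1986.

[4] Gambill, T. N., Skeel, R. D., Logarithmic reduction of the wrapping effect with application to ordinary differential equations, SIAM J. Numer. Anal. 25, 153–162, 1988.

[5] Ibraev, S., A new parallel method for verified global optimization, Dissertation, Universität Wuppertal, 2001.

[6] John, F., Extremum problems with inequalities as subsidiary conditions, in Studies and Essays Presented to R. Courant, Interscience, 187–204, 1948.

[7] Jukna, S., Sergeev, I., Complexity of linear Boolean operators, Found. Trends Theor. Comput. Sci. 9, 1–123, 2013.

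[8] Lohner, R., On the ubiquity of the wrapping effect in the computation of error bounds, in Perspectives on Enclosure Methods, Springer, 2001.

[9] Mehlhorn, K., Some remarks on Boolean sums, Acta Informatica 12, 371–375, 1979.

[10] Neumaier, A., Interval Methods for Systems of Equations, Cambridge University Press, 1990.

[11] Neumaier, A., The wrapping effect, ellipsoid arithmetic, stability and confidence regions, Computing Suppl. 9, 175–190, 1993.

[12] O'Donnell, R., Analysis of Boolean Functions, Cambridge University Press, 2014.

[13] Pippenger, N., On another Boolean matrix, Theoret. Comput. Sci. 11, 49–56, 1980.

[14] Revol, N., Affine iterations and wrapping effect: various approaches, arXiv:2201.00513, 2022.

[15] Rump, S. M., Verification methods for dense and sparse systems of equations, in Herzberger, J. (ed), Topics in Validated Computations, Elsevier, 63–135, 1994.

[16] Terao, T., Ozaki, K., Method for verifying solutions of sparse linear systems with general coefficients, arXiv:2406.02033, 2024.

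[17] Tufo, H. M., Fischer, P. F., Fast parallel direct solvers for coarse grid problems, J. Parallel Distrib. Comput. 61, 151–177, 2001.
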